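# A Primal-Dual (2 − 10⁻⁵)-Approximation Algorithm for the Monotonic Multiple Depot Heterogeneous Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiple Depot Heterogeneous Traveling Salesman Problem (MDHTSP), every vehicle has its own depot and its own symmetric metric, and all targets must be visited at minimum total cost. An instance is monotonic if the cost between any two targets is nondecreasing in the vehicle index. Rathinam, Ravi, Bae and Sundar obtained a 2-approximation for monotonic instances. For the same instances, with the number of vehicles part of the input, we give a deterministic polynomial-time algorithm with ratio $2-10^{-5}$.

**Keywords and phrases.** Approximation algorithm, heterogeneous vehicles, primal-dual method, dynamic programming

## 1 Introduction

When several vehicles share a set of targets, one must decide both who visits each target and in what order. If the vehicles are of different types, the cost of a route also depends on who drives it. Minimizing the total cost in this setting is the Multiple Depot Heterogeneous Traveling Salesman Problem (MDHTSP).

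For identical vehicles, doubling a cheapest rooted forest gives ratio 2. Xu and Rodrigues [14] obtained $3/2$ for a fixed number of depots, and Zhao, Liu and Xiao [16] recently obtained $1+1/\sqrt2$ for any number. For the related prize-collecting TSP, Alimi [3] gave a ratio below $3/2$. These algorithms correct degree parities in a single metric. Constant ratios are also known for vehicles of different speeds when there is one depot and the objective is the makespan [9, 11]. For the MDHTSP with $n$ unrelated metrics, a ratio of $3n/2$ is known [15].

**Monotonic MDHTSP.** Let $T$ be a set of $m$ targets. Vehicle $i\in\{1,\dots,n\}$ has a depot $d_i$ and nonnegative, rational, symmetric costs $c^i$ on $T\cup\{d_i\}$ that satisfy the triangle inequality. We assume
$$c^1(uv)\le c^2(uv)\le\dots\le c^n(uv)\qquad\text{for all }u,v\in T .$$
A *tour* of vehicle $i$ is a cycle through $d_i$, possibly with no targets. We seek one tour per vehicle such that every target is visited once and the total cost is minimum. This minimum is denoted by $\mathrm{OPT}$. By shortcutting, it suffices to find closed walks that visit every target. For a vector $p$ on $T$, we write $p(C)$ for its sum over the targets of a set, path or tour $C$.

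Bae and Rathinam [5] gave a 2-approximation for two vehicles. Rathinam, Ravi, Bae and Sundar [12] gave a polynomial-time 2-approximation for any $n$, and to our knowledge this has remained the best ratio.

Their algorithm doubles a forest, and there are two obstacles to doing better. First, an edge of an optimal tour can safely be used for parity correction only by a vehicle that is at least as cheap. Second, a good tour for an expensive vehicle may become worthless when a cheaper vehicle has to pass through its targets anyway.

**Contributions.** We give a $(2-10^{-5})$-approximation for the monotonic MDHTSP with any number of vehicles (Theorem 14). The guarantee is relative to $\mathrm{OPT}$, not to the linear program of [12]. The running time is a polynomial of very large degree. The main steps are as follows.

1. For one vehicle and given prices on the targets, we find a tour that costs less than the prices it collects, provided some tour collects more than $15/8$ times its cost (Theorem 5).
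2. We compute prices by dual growth, from the most expensive vehicle to the cheapest, and tentatively *reserve* such tours along the way. The saving of a reserved tour is deducted from the budgets offered to cheaper vehicles. Every deduction turns out to be justified, whether or not the tour is used (Lemmas 11 and 15).
3. A threshold at each target limits the vehicles that may reserve it. We adjust the thresholds over repeated passes. On average, either the prices are low or a substantial saving remains (Lemmas 17 and 18).

Several ingredients come from earlier work. The growth and its degree argument are due to [1, 8]. An always active root, and roots chosen after the growth, appear in [4]. Growth at the depots is also used in [16]. The nesting of components across vehicles is from [12]. Contracting cheap structures to save dual value is used for Steiner forest in [2, 10]. Our dynamic program follows the idea of recursing on cuts with few edges [7, 13], and the choice of orders in Section 3.2 is Blackwell's approachability rule [6].

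## 2 Dual Growth for One Vehicle

Let $c$ be a metric on $T\cup\{d\}$. Fix an order on $T$, and give each target a nonnegative *budget*. A *growth* runs in continuous time. It maintains a partition of $T\cup\{d\}$ into *components*, initially singletons, an edge set $F$, initially empty, and dual variables $y_S$, initially zero.

The component containing $d$ is the **root**. Any other component is a **moat** if one of its targets has budget left, and is **frozen** otherwise. The root and the moats are **active**, and their dual variables grow at unit rate. In each moat, the first target with budget left is the **payer** and spends its budget at rate 4. The root pays nothing. The **price** $p_v$ is the total amount that $v$ pays.

The *radius* $r_v(t)$ is $\sum_{S\ni v}y_S$ at time $t$. The *paid radius* $\rho_v(t)$ is the same sum over sets not containing $d$. When vertices $u,v$ in different components reach $r_u+r_v=c(uv)$, we add $uv$ to $F$ and merge their components. Thus the *load* of each edge satisfies
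$$\sum_{S:\,e\in\delta(S)}y_S\le c(e),\tag{1}$$
with equality on $F$. Here $\delta(S)$ is the set of edges with exactly one end in $S$.

Statements about time $t$ refer to the state after all events at $t$. Time continues after the root has absorbed everything. A target is **awake until $t$** if its component is active throughout $[0,t)$. It is **always awake** if this holds for every $t$.

We use two variations. A *withdrawal* removes money from a budget without counting it toward the price. A *purchase* merges all components that meet some cycle on $T$ and adds to the budgets of vertices of that cycle. Lemmas 1, 2 and 4 hold with both variations.

**Lemma 1.** *Let $C$ be a tour, and let $\tau(C)$ be the first time at which the root contains $C$. Then $p(C)+4\tau(C)\le 2c(C)$.*

*Proof.* Before time $\tau(C)$, the tour crosses the boundary of the root at least twice. It also crosses the boundary of every moat that it meets at least twice. Its load is therefore at least $2\tau(C)+p(C)/2$. Apply (1). ∎

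For a vector $x\ge0$ on $T$, let $D[c,x]$ be the shortest-path distance on $T$ under the edge lengths $\max\{0,\,c(uv)-x_u-x_v\}$.

**Lemma 2.** *Suppose that $D[c,r(t)](u,v)\le s$ and that the component of $u$ is active throughout $[t,t+s)$. Then $u$ and $v$ are in one component at time $t+s$.*

*Proof.* Follow a shortest path from $u$. Once a vertex $w$ of the path is in the component of $u$, its radius grows at unit rate. If the next edge $ww'$ has length $l$, then $r_w+r_{w'}\ge c(ww')$ after at most $l$ further time, so $w'$ has joined. ∎

**Lemma 3.** *Let $A$ and $B$ be growths without purchases that use the same order. Suppose that every target of $A$ is a target of $B$, and that costs between these targets are no larger in $B$. The depots are arbitrary, and $A$ may have none. Let $f_v(t)$ be the amount that $v$ pays in $A$ after time $t$. Suppose that $v$ starts $B$ with budget at least $f_v(0)$, and that $B$ withdraws from $v$ at time $t$ only if $f_v(t)=0$. Then, at every time $t$ and for every target $v$ of $A$:*

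*(a) $r^B_v(t)\ge\rho^A_v(t)$;*

*(b) each non-root component of $A$ lies in a component of $B$, which is active if the former is;*

*(c) the remaining budget of $v$ in $B$ is at least $f_v(t)$.*

*Proof.* We use induction over the events of both growths. Suppose that (a) and (c) hold at time $t$. A non-root component of $A$ is connected by edges $uv$ whose cost is at most $\rho^A_u+\rho^A_v$. By (a), it lies in one component of $B$. If it is a moat, its payer $u$ has $f_u(t)>0$, so that component is active by (c). This proves (b) and preserves (a) until the next event.

Now suppose that $v$ is a payer in $B$ and $f_v(t)>0$. In $A$, the target $v$ has budget left and lies in a moat. The payer $u$ of that moat is no later than $v$ in the order. By (b) and (c), $u$ lies in the component of $v$ in $B$ and has budget there. Hence $u=v$. So $v$ pays in both growths, which preserves (c). Withdrawals preserve (c) by assumption. ∎

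After a growth, we may declare some vertex sets to be *glued*. These must include the vertex sets of all purchased cycles. The **clusters** at time $t$ are the classes of the finest partition in which every glued set, and every component at time $t$, lies within one class. A cluster is frozen if all its components are frozen, and is active otherwise.

**Lemma 4.** *In polynomial time one can find $W\subseteq T$ and $H\subseteq F$ such that:*

*(a) $W$ is a disjoint union of frozen clusters, possibly from different times;*

*(b) after the glued sets are contracted, $H$ is a spanning tree of the vertices outside $W$;*

*(c) $2c(H)\le4\int_0^\infty k(t)\,dt$, where $k(t)$ counts the active clusters at time $t$ that do not contain $d$ and are not contained in $W$;*

*(d) if $v\in W$ is awake until $t$, then its cluster at time $t$ lies in $W$. No always awake target is in $W$.*

*Proof.* Contract the glued sets. Scan $F$ in order of insertion, and keep each edge that closes no cycle. The result is a spanning tree in which every cluster induces a subtree. While some frozen cluster has exactly one tree edge leaving it, delete its remaining vertices. Let $W$ be the deleted set and $H$ the remaining tree. The clusters form a laminar family, so (a) and (b) hold. A frozen cluster containing a target that is awake until $t$ comes from a time at least $t$, which gives (d).

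For (c), fix $t$ and contract the clusters at time $t$ in $H$. We obtain a tree whose frozen nodes have degree at least two. Its $k(t)+1$ active nodes therefore have total degree at most $2k(t)$. An edge of $H$ that gains load at time $t$ is inserted later. It joins different clusters, since otherwise the scan would have rejected it. So the load on $H$ grows at rate at most $2k(t)$, and its final value is $c(H)$. ∎

## 3 Profitable Tours

**Theorem 5.** *Given a metric $c$ on $T\cup\{d\}$ and a rational vector $\pi\ge0$ on $T$, a deterministic polynomial-time algorithm either finds a tour $K$ with $c(K)<\pi(K)$, or correctly reports that $\pi(C)\le\frac{15}{8}c(C)$ for every tour $C$.*

The algorithm runs a growth in which cheap cycles are purchased. We first describe the cycles that it searches.

### 3.1 A Family of Cycles

A cycle on two vertices uses its edge twice. The *basic sets* are the singletons of $T$, the balls $\{w\in T:c(uw)\le x\}$ with $u\in T$, and their complements. Let $L$ be a constant, to be fixed in Lemma 7. A *region* is an intersection of at most $L$ basic sets.

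A cycle $Z$ on at least two targets belongs to the family $\mathcal Z$ if $T$ can be split recursively, each time into two nonempty regions, so that:

- every region that occurs is crossed by at most $L$ edges of $Z$, and
- every final region contains at most one vertex of $Z$.

This family depends only on the metric.

**Lemma 6.** *Given weights $w$ on $T$, a set $Y\subseteq T$ and an integer $k$, one can maximize $w(Z)-c(Z)$ in polynomial time over the cycles of $\mathcal Z$ with exactly $k$ vertices in $Y$.*

*Proof.* There are $m^{O(L)}$ regions. A cycle not contained in a region meets it in disjoint paths, possibly single vertices, and crosses it twice per path.

A table entry specifies a region, a number of vertices of $Y$, and either at most $L/2$ pairs of path ends or the label "closed". It stores the best value of a corresponding path system or cycle in the region that can be split recursively with at most $L/2$ paths in each region. The base cases are the empty system and a single vertex. Otherwise, we try every split into two regions, every entry for each side, and every valid way of joining path ends across the split. A closed entry can be combined only with an empty one. The two sides are disjoint, so no vertex is counted twice. The closed entries for $T$ give the answer. ∎

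For weights $a\ge0$, let $a^-(Z)$ be the sum of all weights on $Z$ except one largest weight. This quantity is nondecreasing in each weight.

**Lemma 7.** *There is an absolute constant $L$ with the following property. If $a^-(Z)\le c(Z)$ for all $Z\in\mathcal Z$, then $a^-(C)\le1.01\,c(C)$ for every cycle $C$ on a subset of $T$.*

*Proof.* Let $\eta=10^{-3}$. By shortcutting, we need only consider vertices of positive weight. For a path $P$ with ends $u,v$, put
$$\operatorname{size}(P)=c(P)+a(P),\qquad \operatorname{span}(P)=c(uv)+\max_{w\in P}a_w .$$
Call $P$ *closing* if $\operatorname{span}(P)\le\eta\operatorname{size}(P)$. A single vertex is not closing. We first show that if no proper subpath of $P$ is closing, then
$$a^-(P)\le c(P)+c(uv)+\eta\operatorname{size}(P).\tag{2}$$

Start with the partition $\{\{u\},T\setminus\{u\}\}$ and refine it in rounds. A part is *unfinished* if it contains at least two vertices of $P$. Its *strands* are the maximal subpaths of $P$ inside it. No strand is closing.

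Consider an unfinished part $R$ with $q$ strands of total size $\phi$. Let the $l$-th strand have ends $u_l,v_l$. Call a ball *thin* if at most $2q/\eta$ edges of these strands cross it. In one round, we refine each such $R$ as follows.

1. Split off a heaviest vertex of each strand as a singleton.
2. For $l=1,\dots,q$, split each current piece along all thin balls centered at $u_l$, from the largest to the smallest. Omit trivial splits.

An edge $e$ crosses the balls centered at $u_l$ for a set of radii of measure at most $c(e)$. So the radii of the balls that are not thin have measure at most $\eta\phi/(2q)$. The $l$-th strand crosses every ball centered at $u_l$ with radius in $[0,c(u_lv_l))$. Its edges that are cut therefore cost at least $c(u_lv_l)-\eta\phi/(2q)$ in total. It also loses a heaviest vertex. The spans of the strands sum to more than $\eta\phi$, so the total size of the strands inside $R$ falls by at least $\eta\phi/2$.

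After $N$ rounds, where $(1-\eta/2)^N\le\eta$, the remaining strands have total size at most $\eta\operatorname{size}(P)$.

Each set created from $R$ in one round is the intersection of $R$ with at most $q$ singletons or their complements and at most $2q$ thin balls or their complements. If $\kappa$ edges of $P$ cross $R$, then $q\le\kappa+1$, and at most $\kappa+2q+4q^2/\eta$ edges cross the new set. Since $N$ is constant, we can choose $L$, depending only on $\eta$, so that every set created is a region crossed by fewer than $L$ edges of $P$.

Close $P$ with the edge $uv$ and shortcut all vertices in unfinished parts. Shortcutting does not increase the number of edges crossing any set. The result therefore belongs to $\mathcal Z$ or has at most one vertex. The weight lost is at most $\eta\operatorname{size}(P)$, which proves (2).

We now prove the lemma by induction on the number of vertices of $C$. One vertex is trivial. Let $z$ be a heaviest vertex of $C$, and lower $a_z$ to the second largest weight on $C$. This preserves both the hypothesis and $a^-(C)$, and it ensures $a(C)\le2a^-(C)$. Delete an edge at $z$ to obtain a path $P_0$ starting at $z$.

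If $P_0$ has no closing subpath, then (2) gives $a^-(C)\le c(C)+\eta\,(c(C)+2a^-(C))$, which suffices.

Otherwise, let $P$ be a minimal closing subpath, with first vertex $u$ and last vertex $v$. By (2), $a(P)\le c(P)+2\eta\operatorname{size}(P)$. Hence $\operatorname{size}(P)\le3c(P)$, and
$$a(P)\le(1+6\eta)c(P)\le1.01(1-3\eta)c(P)\le1.01\,(c(P)-c(uv)).$$
Obtain $C'$ from $C$ by shortcutting all vertices of $P$ except $u$. Then $c(C')\le c(C)-c(P)+c(uv)$. Since $C'$ contains $z$, we also have $a^-(C)\le a^-(C')+a(P)$. Apply the induction hypothesis to $C'$. ∎

### 3.2 Growth with Purchases

Run a growth with budgets $\pi$ and a given order. Each moat has a **leader**. Initially, each target with a positive budget leads its singleton. When components merge into a moat, the first of their leaders leads the union. The root and the frozen components have no leaders. Thus a current leader has been a leader since time 0.

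Each target has a *credit* $e_v$ and a *weight* $a_v$. Both start at zero and grow at rate 4 while $v$ is a leader. Whenever some $Z\in\mathcal Z$ contains at least two leaders and satisfies $\frac34a^-(Z)=c(Z)$, we purchase it as follows.

1. Call the first leader on $Z$ its *top*. The top has maximum weight.
2. For every other $v\in Z$, add $a_v/4$ to its budget and set $a_v=0$.
3. Merge the components that meet $Z$.

The quantity $a^-(Z)$ increases only while $Z$ contains at least two leaders. Consequently,
$$\tfrac34a^-(Z)\le c(Z)\qquad\text{for all }Z\in\mathcal Z\text{, at all times.}\tag{3}$$
If $Z$ contains $k\ge2$ leaders at time $t$, then $a^-(Z)$ is $4t(k-1)$ plus the weight of its non-leaders. So Lemma 6, applied for each $k$, finds the next purchase. Every purchase merges components, and the run takes polynomial time.

From now on, $a$ and $e$ denote final values, and $b=e-a$. The run *succeeds* if some budget is left at the end.

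**Lemma 8.** *A successful run yields a tour $K$ with $c(K)<\pi(K)$.*

*Proof.* Glue the purchased cycles and apply Lemma 4. Total credit equals total payment, and some budget is left. So $e(T)<\pi(T)+b(T)/4$, that is,
$$a(T)+\tfrac34b(T)<\pi(T).$$

Consider a cluster $S$ that is frozen at time $t$. A purchased cycle that meets $S$ lies in $S$. Its top was awake until the purchase, so it was purchased by time $t$. No vertex of $S$ leads after $t$, and all budgets in $S$ are empty at $t$. Hence $e(S)=\pi(S)+b(S)/4$, that is, $a(S)+\frac34b(S)=\pi(S)$. By Lemma 4(a), the set $X=T\setminus W$ satisfies
$$a(X)+\tfrac34b(X)<\pi(X).$$

A cluster counted by $k(t)$ contains a leader at time $t$. If that leader's weight is later set to zero, pass to the top of the cycle responsible, and repeat. We reach a vertex $w$ of the same cluster with final weight $a_w>4t$. This vertex is awake until $t$, so $w\in X$ by Lemma 4(d). Thus $k(t)\le|\{w\in X:a_w>4t\}|$, and $2c(H)\le a(X)$.

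The purchased cycles inside $X$ cost $\frac34b(X)$. With two copies of $H$, they form a connected Eulerian graph on $X\cup\{d\}$. Shortcut it to obtain $K$. ∎

**Lemma 9.** *If a run fails, then every tour $C$ satisfies $\pi(C)+e(C)/4\le\frac{7.01}{3}c(C)$.*

*Proof.* Every target pays $\pi_v+b_v/4$, so Lemma 1 gives
$$\pi(C)+b(C)/4+4\tau(C)\le2c(C).$$
Every weight on $C$ is at most $4\tau(C)$. By (3), we may apply Lemma 7 to the weights $\frac34a$ and to $C$ with its depot shortcut. This gives $a(C)\le\frac43(1.01)c(C)+4\tau(C)$. Add a quarter of this inequality to the previous one. ∎

*Proof of Theorem 5.* Suppose that $\pi(C)>\frac{15}8c(C)$ for some tour $C$. We try every possible value of $\max_{v\in C}\pi_v$ and set all larger budgets to zero. A tour that is profitable for the reduced budgets is also profitable for the original ones. We may therefore assume $\pi(T)\le m\,\pi(C)$.

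Perform $Q=(200m^2)^2$ runs. Before each run, let $z$ be the sum of the vectors $\pi-e$ over the earlier runs. Let $\lambda=z^+$ be its positive part, and order the targets by nonincreasing $\lambda_v$. Suppose that all runs fail.

Until a target $v$ has paid $\pi_v$, its budget stays positive. During that period, the leader of its moat is no later than $v$ in the order. Each payment gives the leader an equal credit, so $\lambda\cdot e\ge\lambda\cdot\pi$. Also $e(T)\le\pi(T)+e(T)/4$, which implies $\|\pi-e\|_2\le2\pi(T)$. Hence
$$\|(z+\pi-e)^+\|_2^2\le\|\lambda+\pi-e\|_2^2\le\|\lambda\|_2^2+4\pi(T)^2 .$$
After $Q$ runs, every coordinate of $z$ is at most $2\pi(T)\sqrt Q$. The average of $e(C)$ is therefore at least $\pi(C)-2m\pi(T)/\sqrt Q\ge0.99\,\pi(C)$. Lemma 9 now gives
$$\pi(C)\le\frac{4\cdot7.01}{3\cdot4.99}\,c(C)\le\frac{15}8\,c(C),$$
a contradiction. So some run succeeds, and Lemma 8 supplies the tour. ∎

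## 4 Primal-Dual Algorithm

The algorithm makes a sequence of *passes*. Each pass consists of a main loop and a pruning phase, and produces a solution. The cheapest of these solutions is returned.

The main loop maintains **reserved tours**. A reserved tour $K$ has a vehicle $j_K$, a *scale* $t_K$ and a *saving* $g_K>0$. We write $x_K$ for the amount withdrawn on its behalf, initially zero. The tour is **live** while $x_K<g_K$, and **spent** once $x_K=g_K$. A live tour can be **released**, after which it is neither live nor spent. A target is **free** if it lies on no live or spent tour.

**Initialization.** Use the algorithm of [12] to find a solution of cost $B$, so that $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. If $B=0$, return it. Otherwise, fix an order on $T$ and set
$$M=3B,\qquad \gamma=\tfrac1{46},\qquad \theta=\frac{15}{8(1-\gamma)}=\tfrac{23}{12},\qquad \sigma=\tfrac1{2000}.$$
The scales are the numbers $B/2^k$ for $k=0,\dots,\lceil\log_2(10^6n)\rceil$. Each target has a *threshold* $\xi_v$, initially zero. There are $10^8mn$ passes, and only the thresholds carry over between them.

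**Main loop.** Start with no reserved tours and with $p^{n+1}_v=M$ for all $v$. For each *level* $h=n,n-1,\dots,1$, perform two steps.

- *Growth.* Run the growth with metric $c^h$, depot $d_h$ and budgets $p^{h+1}$. Examine each live tour $K$ at time $2t_K$, after the merges at that time. If the root contains a target of $K$, release $K$. Otherwise, withdraw as much as possible from the budgets of its targets, subject to $x_K\le g_K$.

  Denote the resulting prices and radii by $p^h$, $r^h$ and $\rho^h$. Put $D^h_t=D[c^h,\rho^h(t)]$.

- *Reservation.* Take the scales $t$ in increasing order. For each scale, consider every vehicle $j\ge h$ and every $z\in T$. Let $U$ be the set of free targets $v$ such that $\xi_v\ge j$, $D^h_t(z,v)\le t/2$, and $v$ pays nothing after time $2t$ at level $h$.

  Apply Theorem 5 to $U\cup\{d_j\}$ with $\pi=(1-\gamma)p^h$, using the metric $c^j$ with $4t$ added to every depot edge. If it returns a tour $K$, reserve it with $j_K=j$, $t_K=t$ and $g_K=\gamma p^h(K)$. Remove its targets from $U$, and repeat until no tour is returned.

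Thus a tour $K$ reserved at level $h$ satisfies
$$c^{j_K}(K)+8t_K\le p^h(K)-g_K.\tag{4}$$

**Threshold update.** Let $x_v$ be the total amount withdrawn from $v$ during the pass. After the pass, set
$$\xi_v\leftarrow\xi_v+\frac{\sigma p^1_v-x_v}{2M}.\tag{5}$$

**Remarks.**

1. Prices satisfy $p^1\le p^2\le\dots\le p^{n+1}$. At every moment, the live and spent tours have disjoint target sets.
2. Each growth has polynomially many events. Each event time solves a linear equation with a small integer leading coefficient, so all numbers have polynomial encoding length. Every reservation uses at least one free target. Hence the main loop takes polynomial time.

**Observations on the main loop.** Consecutive levels are nested in spite of the withdrawals.

**Lemma 10.** *After level $h$, every live tour $K$ with scale $t$ satisfies the following.*

*(i) No target of $K$ pays after time $2t$ at level $h$.*

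*(ii) $D^h_t(u,v)\le t$ for all targets $u,v$ of $K$.*

*Moreover, for $h<n$, Lemma 3 applies with level $h+1$ as $A$ and level $h$ as $B$. In particular,*
$$D[c^h,r^h(t')]\le D^{h+1}_t\qquad\text{whenever }t'\ge t.\tag{6}$$

*Proof.* We use downward induction on $h$. Property (i) at level $h+1$ gives the condition on withdrawals in Lemma 3. Then (6) follows from Lemma 3(a) and monotonicity of the costs.

A newly reserved tour satisfies (i) and (ii) by the choice of $U$. Now let $K$ be an older tour that stays live. Its budgets are emptied at time $2t$, which proves (i).

For (ii), take a $u$–$v$ path of length at most $t$ in the lengths defining $D^{h+1}_t$. Suppose that the root at level $h$ contains a vertex of this path at time $t$. By (6) and Lemma 2, it contains $u$ at time $2t$, so $K$ is released, a contradiction. Hence every vertex $w$ of the path has $\rho^h_w(t)=r^h_w(t)\ge\rho^{h+1}_w(t)$. The path is therefore no longer in the lengths defining $D^h_t$. ∎

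### 4.1 Pruning

Let $\mathcal K$ be the set of tours that are live or spent at the end of the main loop. For a spent tour, let $\ell_K$ be the level at which it became spent. For a live tour, let $\ell_K=0$. In both cases, $\ell_K<j_K$.

We construct sets $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_n$, where $X_i$ will be served by vehicles $1,\dots,i$. A tour $K\in\mathcal K$ is **used** if it has no target in $X_{\ell_K}$. In particular, every live tour is used.

For $i=1,\dots,n$, apply Lemma 4 to the growth at level $i$ with the following glued sets:

1. the target set of each used tour $K$ with $\ell_K<i$;
2. the set $R_i$, consisting of $d_i$, $X_{i-1}$, and the targets of all used tours with $j_K=i$.

These sets are determined by $X_0,\dots,X_{i-1}$. Let $W_i$ and $H_i$ be the output, and put $X_i=T\setminus W_i$. Since $R_i$ contains the depot, its targets belong to $X_i$.

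Call $p^{i+1}_v-p^i_v$ the *loss* of $v$ at level $i$. The next lemma explains why withdrawals for an unused tour are harmless.

**Lemma 11.** *If $v\notin X_i$, then the entire loss of $v$ at level $i$ is withdrawn on behalf of a used tour.*

*Proof.* By Lemma 4(d), $v$ is not always awake at any level at most $i$. So it has no budget left at the end of level $i$, and its entire loss is withdrawn. Suppose that a positive amount is withdrawn for a tour $K$ with scale $t$.

At level $i$, the target $v$ is awake until $2t$. By Lemma 10(ii), (6) and Lemma 2, its component at time $2t$ contains all targets of $K$. This component is not the root, since otherwise $v$ would be always awake.

By Lemma 3(b), at level $i-1$ the target $v$ is again awake until $2t$, and its component at that time again contains the targets of $K$. This component is not the root either. Repeating the argument gives the same statements at every level at most $i$.

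It follows that $K$ is never released, so $K\in\mathcal K$. If it remains live, it is used. Otherwise $1\le\ell_K\le i$ and $v\in W_{\ell_K}$. By Lemma 4(d), all targets of $K$ lie in $W_{\ell_K}$, so $K$ is used. ∎

**Lemma 12.** *Let $K$ be a used tour that was reserved at level $h$. Then:*

*(a) all its targets lie in $X_i\setminus X_{i-1}$ for one $i$ with $\ell_K<i\le j_K$;*

*(b) none of them pays after time $2t_K$ at level $i$;*

*(c) $p^1(K)=p^h(K)-x_K$.*

*Proof.* The targets of $K$ avoid $X_{\ell_K}$, are glued at every higher level, and belong to $R_{j_K}$. This proves (a).

If $i\le h$, then $K$ is live after level $i$, and (b) is Lemma 10(i). Suppose that $i>h$ and that some $v\in K$ pays after time $2t_K$ at level $i$. The only used tour containing $v$ is $K$, and $K$ withdraws only below level $h$. By Lemma 11, $v$ has no loss at levels $h,\dots,i-1$. By Lemma 3(c), it has budget left at time $2t_K$ at level $i-1$, so it pays after that time. Continuing down to level $h$ contradicts the reservation rule.

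For (c), consider a level $k<h$. If $k>\ell_K$, then $K$ stays live, so all money that its targets have not paid by time $2t_K$ is withdrawn for $K$. If $k\le\ell_K$, then Lemma 11 shows that every loss on $K$ is withdrawn for $K$. Sum over $k$. ∎

### 4.2 Feasibility

**Theorem 13.** *Each pass yields, in polynomial time, a feasible solution of cost at most*
$$\sum_{i=1}^n2c^i(H_i)+\sum_{K\text{ used}}c^{j_K}(K).$$

*Proof.* We first show that $X_n=T$. A target $v\notin X_n$ lies on no used tour, so Lemma 11 gives $p^1_v=M>2\,\mathrm{OPT}$. But if vehicle $j$ visits $v$ in an optimal solution, Lemma 1 gives $p^1_v\le p^j_v\le2\,\mathrm{OPT}$.

Suppose that closed walks of vehicles $1,\dots,i-1$ visit $X_{i-1}$. Consider the used tours whose targets lie in $X_i\setminus X_{i-1}$. Give those with $j_K=i$ to vehicle $i$. In the others, which have $j_K>i$, shortcut the depot. Add two copies of $H_i$ to the resulting cycles.

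Each connected piece of this graph is Eulerian and, by Lemma 4(b), contains exactly one vertex of $R_i$. If that vertex is $d_i$, splice the piece into the walk of vehicle $i$. Otherwise, the piece contains only targets. Splice it into the walk of a vehicle with index at most $i$ that already visits that vertex. By monotonicity, this does not increase the cost of any edge. The walks now visit $X_i$. After level $n$, shortcut repeated visits. ∎

## 5 Approximation Guarantee

**Theorem 14.** *For the MDHTSP with symmetric, metric and monotonic costs and any number of vehicles, the algorithm runs in deterministic polynomial time and returns a solution of cost at most $(2-10^{-5})\,\mathrm{OPT}$.*

We bound the cost of a pass by its total price minus the savings that were not withdrawn (Lemma 15). We then bound the savings from below (Lemmas 16 and 17). Finally, we average over the passes (Lemma 18).

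Fix an optimal solution $C_1,\dots,C_n$, and let $j(v)$ be the vehicle that visits $v$ in it. For one pass, define
$$P=p^1(T),\qquad \Delta=2\,\mathrm{OPT}-P,\qquad G=\sum_{K\in\mathcal K}g_K,\qquad I=\sum_{v:\,\xi_v<j(v)}p^1_v ,$$
where $\xi$ denotes the thresholds used in that pass. Put $\Delta_v=p^{j(v)}_v-p^1_v\ge0$. Applying Lemma 1 to each $C_j$ at level $j$ gives
$$0\le\sum_{v\in T}\Delta_v\le\Delta.\tag{7}$$

**Lemma 15.** *The solution of a pass costs at most $\min\{P,\ P-G+x(T)\}$.*

*Proof.* We bound $2c^i(H_i)$ using Lemma 4(c). In each cluster counted at time $t$, choose a moat and let $v$ be its payer. The cluster avoids $R_i$, and $v$ is awake until $t$. Hence $v\in X_i\setminus X_{i-1}$ by Lemma 4(d).

If $v$ lies on no used tour, charge the rate 4 to its payment. Its total charge is at most $p^i_v$, which equals $p^1_v$ by Lemma 11.

If $v$ lies on a used tour $K$, charge the rate 4 to $K$. By Lemma 12, this happens at only one level and only until time $2t_K$. The targets of $K$ are glued at that level, so at most one cluster charges $K$ at a time. Its total charge is at most $8t_K$.

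By (4) and Lemma 12(c), a used tour satisfies $c^{j_K}(K)+8t_K\le p^1(K)-(g_K-x_K)$. Every unused tour in $\mathcal K$ is spent and has $g_K=x_K$. So Theorem 13 bounds the cost by
$$P-\sum_{K\in\mathcal K}(g_K-x_K).$$
Every term of the sum is nonnegative, and $\sum_{K\in\mathcal K}x_K\le x(T)$. ∎

Let $s_j=c^j(C_j)-p^1(C_j)/2$. By Lemma 1, $0\le s_j\le B$. Let $t_j$ be the smallest scale that is at least $s_j$. Then $t_j\le2s_j+10^{-6}B/n$, so
$$\sum_{j=1}^nt_j\le\Delta+2\cdot10^{-6}\,\mathrm{OPT}.\tag{8}$$

**Lemma 16.** *At level $j$, the root contains $C_j$ by time $s_j/2$. For every $h\le j$ and all targets $u,v$ of $C_j$, we have $D^h_{t_j}(u,v)\le t_j/2$.*

*Proof.* The first statement follows from Lemma 1 and $p^1\le p^j$.

Let $A$ be the growth on the targets of $C_j$ alone, with metric $c^j$, budgets $p^1$ and no depot. It spends all its budgets.

The growth at level $h$ is unchanged if it is rerun with budgets $p^h$ and no withdrawals. Indeed, each original payer still has money when it pays, and a target whose original budget is empty has no payments left. Apply Lemma 3 to $A$ and this rerun. The payer of a moat of $A$ has budget left in the rerun. The rerun spends all its budgets, so this target is not in the root. Hence each moat of $A$ lies in a moat of level $h$, and $\rho^h_v(t)\ge\rho^A_v(t)$ for all $t$.

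Taking $h=j$ shows that $A$ stops growing by time $s_j/2\le t_j$. It therefore suffices to show that $D[c^j,\rho^A]$, with the final radii, has diameter at most $s_j/2$ on the targets of $C_j$.

If $A$ ends with one component, its edges connect all these targets at distance zero. Otherwise, shortcut the depot of $C_j$. The resulting cycle crosses every moat of $A$ at least twice, so its load is at least $p^1(C_j)/2$. The length of an edge in $D[c^j,\rho^A]$ is at most its cost minus its load. The cycle thus has length at most $s_j$, and one of its two $u$–$v$ paths has length at most $s_j/2$. ∎

**Lemma 17.** *In every pass,*
$$P\le I+\frac G\gamma+\theta\Big(\mathrm{OPT}+8\sum_{j=1}^nt_j\Big).$$

*Proof.* Fix a tour $C=C_j$ that has targets, and write $t=t_j$. Let $A_h$ be the set of its targets with $\xi_v\ge j$ that, after level $h$, lie on no spent tour and on no live tour of scale at most $t$. We show by downward induction on $h=j,\dots,1$ that
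$$p^1(A_h)\le\theta\,(c^j(C)+8t).\tag{9}$$

Suppose that $h<j$ and that no tour of scale at most $t$ sharing a target with $C$ is released at level $h$. Then $A_h\subseteq A_{h+1}$, and (9) follows.

In the remaining cases, we claim that at level $h$ the root contains all targets of $C$ by time $3t$, and none of them pays after time $2t$. For $h=j$, this follows from Lemma 16.

For $h<j$, the release shows that the root contains a target of $C$ at time $2t$. By Lemma 16, the targets of $C$ have diameter at most $t$ in $D^{h+1}_t$. By (6) and Lemma 2, the root contains all of them at time $3t$. A target of $C$ that pays after time $2t$ would be awake until $2t$. By (6) and Lemma 2 again, its component at time $2t$ would contain all targets of $C$. That component would be the root, which pays nothing. This proves the claim.

A live tour of scale greater than $t$ is examined at time $4t$ or later. If it shares a target with $C$, it is therefore released. New tours of larger scale are reserved only after scale $t$ is complete. Hence all targets of $A_h$ are free throughout the reservations at scale $t$.

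Consider the reservation step for scale $t$, vehicle $j$ and a center $z$ on $C$. By the claim and Lemma 16, $A_h\subseteq U$ when the algorithm of Theorem 5 returns no tour. Shortcutting $C$ to $A_h$ gives
$$(1-\gamma)p^h(A_h)\le\tfrac{15}8\,(c^j(C)+8t).$$
Since $p^1\le p^h$, this proves (9).

A target of $C$ outside $A_1$ either contributes to $I$ or lies on a tour of $\mathcal K$. Every $K\in\mathcal K$ has $p^1(K)\le g_K/\gamma$. Sum (9) with $h=1$ over the optimal tours. ∎

We use a bar for an average over all passes.

**Lemma 18.** *We have $\overline{x(T)}\le\sigma\overline P$ and $\sigma\overline I\le\overline\Delta+2\cdot10^{-7}\,\mathrm{OPT}$.*

*Proof.* Each update (5) changes $\xi_v$ by at most $1/2$. If $\xi_v<1$, then $v$ is not reserved in that pass, and $x_v=0$. So $\xi_v$ stays nonnegative. Summing (5) over all passes and targets proves the first inequality.

Suppose that $\xi_v<j(v)+1$. Every tour that reserves $v$ then has $j_K\le j(v)$, and it withdraws only at levels below $j(v)$. Hence $x_v\le\Delta_v$.

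Let $\psi_v=\min\{\xi_v,\ j(v)+1/2\}$, and consider the change in $2M\psi_v$ caused by one update.

- If $\xi_v\ge j(v)+1$, the change is zero.
- If $j(v)\le\xi_v<j(v)+1$, it is at least $-\Delta_v$.
- If $\xi_v<j(v)$, it equals $\sigma p^1_v-x_v\ge\sigma p^1_v-\Delta_v$.

By (7), the sum $2M\sum_v\psi_v$ changes by at least $\sigma I-\Delta$ in each pass. It starts at zero and never exceeds $(2n+1)mM\le18mn\,\mathrm{OPT}$. Divide by the number of passes, $10^8mn$. ∎

*Proof of Theorem 14.* The running time is polynomial by the remarks of Section 4, Lemma 4 and Theorem 13. For the ratio, normalize so that $\mathrm{OPT}=1$. It suffices to bound the average cost of a pass.

If $\overline\Delta\ge10^{-5}$, Lemma 15 bounds this average by $\overline P\le2-10^{-5}$.

Suppose that $\overline\Delta<10^{-5}$. Lemma 18 gives $\overline I\le0.0204$ and $\overline{x(T)}\le0.001$. By (8), the average of $\sum_jt_j$ is at most $1.2\cdot10^{-5}$. Lemma 17 then gives
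$$46\,\overline G\ \ge\ 1.99999-0.0204-\tfrac{23}{12}\,(1+9.6\cdot10^{-5})\ >\ 0.062 .$$
Thus $\overline G>0.0013$. By Lemma 15, the average cost is at most
$$\overline P-\overline G+\overline{x(T)}\ \le\ 2-0.0013+0.001\ <\ 2-10^{-5}.\qquad∎$$
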